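# Efficiency bounds for estimation based on cumulative Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum cumulative Kullback–Leibler divergence estimator uses the distribution function to the left of the origin and the survival function to the right of it. We ask how much efficiency it can lose, and where the origin should be placed. In every continuous location model with finite variance, its efficiency relative to the sample mean is at least $0.6626\ldots$. Moving the origin to the sample median raises this bound to $0.9183\ldots$, and no other origin guarantees more. Both bounds are attained by distributions built from the Airy function. In scale models the sharp bound is $1/4$. In regular models with two or more parameters, the estimator is less efficient than maximum likelihood at almost every parameter value.

**Key words and phrases:** Airy function, asymptotic relative efficiency, cumulative divergence, minimax, Savage scores.

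## 1 Introduction

The cumulative Kullback–Leibler divergence between two survival functions on $(0,\infty)$ is
$$CKL(\bar F\,\|\,\bar G)=\int_0^\infty\Big\{\bar F\log\frac{\bar F}{\bar G}-\bar F+\bar G\Big\}dx .$$
Liu (2007) estimated parameters by minimizing it with the empirical survival function as first argument, and Yari et al. (2013) treated the Weibull model in this way. Mehrali and Asadi (2016, 2021) carried the method to the real line by using distribution functions on the negative half-line. Their minimum $CKL$ estimator ($MCKLE$) minimizes
$$g(\theta)=E_\theta|X|-\frac1n\sum_{i=1}^n s(X_i),\qquad s(x)=\begin{cases}\int_0^x\log\bar F(y;\theta)\,dy,&x\ge0,\\[2pt] \int_x^0\log F(y;\theta)\,dy,&x<0.\end{cases}\tag{1}$$
Under regularity conditions they obtained a normal limit with covariance $B^{-1}AB^{-1}$, where
$$A=\operatorname{Cov}\nabla_\theta s(X),\qquad B=\int_{-\infty}^0\frac{\nabla_\theta F\,\nabla_\theta F^T}{F}\,dx+\int_0^\infty\frac{\nabla_\theta F\,\nabla_\theta F^T}{\bar F}\,dx.\tag{2}$$
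Cumulative versions of Fisher information, such as the last integral, were studied by Kharazmi and Balakrishnan (2021) and Zografos (2023). Okhrin and Zografos (2026) derived a similar limit for cumulative power divergences.

To our knowledge, the $MCKLE$ has been compared with other estimators only model by model. For instance, Mehrali and Asadi found efficiency $4/5$ in the exponential model, and near agreement with the maximum likelihood estimator ($MLE$) in normal simulations. Moreover, the point $0$ in (1) is a convention, and its effect does not seem to have been examined.

For rank tests, bounds valid for all distributions are classical. Hodges and Lehmann (1956) proved that the Wilcoxon test has efficiency at least $0.864$ relative to the $t$-test, and Chernoff and Savage (1958) obtained the bound $1$ for normal scores. For later work see Hallin et al. (2013) and Deb et al. (2021). Our Theorem 5 follows the idea of Gastwirth and Wolff (1968) of proving such bounds by elementary integral inequalities.

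The purpose of this paper is to find the corresponding sharp bounds for the $MCKLE$. The main benchmark is the moment estimator, which also needs no density. Section 2 introduces an arbitrary origin and bounds the estimation error without smoothness assumptions. Section 3 finds the least efficiency in location models for each origin and shows that the median is minimax. It then treats scale models and the comparison with the $MLE$.

## 2 The $MCKLE$ with an arbitrary origin

**Definition 1.** Let $g_c$ be the criterion (1) with $|X|$ replaced by $|X-c|$, and with $0$ replaced by $c$ in the definition of $s$. A measurable minimizer $\hat\theta$ of $g_c$ is an *$MCKLE$ with origin $c$*. The origin may depend on the data.

Until Section 3.3, $Z,Z_1,Z_2,\ldots$ are i.i.d. with a known continuous distribution function $F$ and finite variance $\sigma^2$. The quantile function $Q$ is strictly increasing and $F(Q(u))=u$. The variables $U_i=F(Z_i)$ are uniform, and $Z_i=Q(U_i)$ a.s. For almost every $u$ a finite derivative $Q'(u)$ exists, and then
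$$\lim_{d\to0}\frac{F(Q(u)+d)-u}{d}=\frac1{Q'(u)}\in(0,\infty].\tag{3}$$
To see this, compare $Q(u)+d$ with $Q(u+bd)$ for constants $b$ on either side of $1/Q'(u)$. If $F$ has a density $f$, then $1/Q'=f(Q)$ a.e.

Consider the location model $X_i=\theta_0+Z_i$. For $p\in[0,1]$ put $q=1-p$ and
$$w_p(u)=\begin{cases}1/u,&u<p,\\ 1/(1-u),&u\ge p,\end{cases}\qquad J_p(u)=2p-1+\int_p^u w_p .$$
Direct integration gives $\int_0^1J_p=0$ and $\int_0^1J_p^2=1+4pq$.

Let $\Theta_n$ be the set of $\theta$ such that $F(X_i-\theta)<1$ whenever $X_i>c$, and $F(X_i-\theta)>0$ whenever $X_i<c$. This open interval contains $\theta_0$ a.s. The function $g_c$ is infinite outside the closure of $\Theta_n$. On the closure it is continuous with values in $[0,\infty]$, by monotone convergence. Since $g_c(\theta)\ge E_\theta|X-c|$, it has a minimizer. Differentiation on $\Theta_n$ gives
$$-g_c'(\theta)=\frac1n\sum_{i=1}^nJ_\tau\big(F(X_i-\theta)\big),\qquad\tau=F(c-\theta).\tag{4}$$

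Thus the origin acts through the probability $p$ to its left. We define
$$A_p=1+4pq,\qquad B_p(F)=\int_0^1\frac{w_p(u)}{Q'(u)}\,du\in(0,\infty],\qquad \operatorname{eff}(F,p)=\frac{\sigma^2B_p(F)^2}{A_p}.$$
When a density exists, $A_p$ and $B_p$ are the quantities in (2). So $\operatorname{eff}(F,p)$ is the efficiency relative to the moment estimator $\bar X-EZ$. The next theorem gives it a meaning for every $F$. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Suppose that the origins $c_n$ satisfy $F(c_n-\theta_0)\to p$ in probability.*

*(i) For every $t>0$,*
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\hat\theta-\theta_0|>t\big)\le2\Phi\big(-tB_p(F)/\sqrt{A_p}\big).$$

*(ii) Suppose also that $F$ has a density with $w_p(F(x))f(x)\le C(1+|x|)$. If $p\in\{0,1\}$, suppose that the origin is fixed and lies outside the support. Then $\sqrt n(\hat\theta-\theta_0)\to N(0,A_p/B_p(F)^2)$ in distribution.*

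**Proof.** Take $\theta_0=0$ and put $\delta=t/\sqrt n$. Reflection exchanges $p$ and $q$, so it suffices to treat the right tail. Let $\alpha_n$ be the empirical process of the $U_i$, and put
$$T_n(\tau)=n^{-1/2}\sum_iJ_\tau(U_i)=-\int_0^1\alpha_n(u)w_\tau(u)\,du .$$
We have $E|\alpha_n(u)|\le\sqrt{u(1-u)}$ and $1\le w_\tau(u)\le1/[u(1-u)]$. Also $w_\tau=w_p$ outside the interval between $\tau$ and $p$. Hence
$$\sup_\tau|T_n(\tau)|=O_P(1),\qquad\lim_{\eta\to0}\sup_nE\sup_{|\tau-p|\le\eta}|T_n(\tau)-T_n(p)|=0.\tag{5}$$
By (4), with $\tau=F(c_n-\theta)$,
$$-\sqrt n\,g_{c_n}'(\theta)=T_n(\tau)-D_n(\theta),\qquad D_n(\theta)=n^{-1/2}\sum_i\int_{F(Z_i-\theta)}^{U_i}w_\tau .$$

Fix $\eta>0$. By uniform continuity of $F$ there is $\varepsilon>0$ such that, with probability tending to one, $|\tau-p|\le\eta$ for all $|\theta|\le\varepsilon$. For $\theta\ge\varepsilon$ we have $D_n(\theta)\ge n^{-1/2}\sum_i[U_i-F(Z_i-\varepsilon)]$, which tends to infinity. So, with probability tending to one, $g'_{c_n}>0$ on $\Theta_n\cap[\varepsilon,\infty)$. In the same way, $g'_{c_n}<0$ on $\Theta_n\cap(-\infty,-\varepsilon]$.

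(i) Fix $N>0$. For $\delta\le\theta\le\varepsilon$ we have $D_n(\theta)\ge tn^{-1}\sum_i\xi_{ni}$, where
$$\xi_{ni}=\min\Big\{N,\ \frac1\delta\int_{F(Z_i-\delta)}^{U_i}w_p(u)1_{\{|u-p|>\eta\}}\,du\Big\}.$$
By (3), bounded convergence and Chebyshev's inequality, the average of the $\xi_{ni}$ converges in probability to $\int_{|u-p|>\eta}\min(N,w_p/Q')\,du$. This exceeds any given $b<B_p(F)$ when $N$ is large and $\eta$ is small.

If $g'_{c_n}>0$ on $\Theta_n\cap[\delta,\infty)$, then $\hat\theta\le\delta$. Therefore
$$P(\hat\theta>\delta)\le P\Big(\sup_{|\tau-p|\le\eta}T_n(\tau)\ge tb\Big)+o(1).$$
Apply the central limit theorem to $T_n(p)$, let $\eta\to0$ using (5), and let $b\uparrow B_p(F)$.

(ii) The growth condition makes $J_p(F(x))$ finite for all $x$, so $\Theta_n=\mathbb R$. If $0<p<1$, take $\eta<\min(p,q)$ and put $\bar w=\sup_{|\tau-p|\le\eta}w_\tau$, which is at most a constant multiple of $w_p$. If $p\in\{0,1\}$, then $\tau=p$ for small $\varepsilon$, and we put $\bar w=w_p$. For $-\varepsilon\le\theta\le\delta$,
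$$D_n(\theta)\le\frac tn\sum_i\frac1\delta\int_{F(Z_i-\delta)}^{U_i}\bar w .$$
The summands are dominated by a multiple of $1+|Z_i|$. Their average therefore converges in probability to $\int\bar w/Q'$, which tends to $B_p(F)$ as $\eta\to0$. If $g'_{c_n}<0$ on $(-\infty,\delta]$, then $\hat\theta>\delta$. Using (5) again, we get $\liminf P(\hat\theta>\delta)\ge\Phi(-tB_p(F)/\sqrt{A_p})$, which matches (i). ∎

**Example 3.** For the logistic distribution $B_p=1/2+pq$. The efficiency is $\pi^2/12\approx0.822$ at $p=0$ and $3\pi^2/32\approx0.925$ at $p=1/2$. For the normal distribution, numerical integration gives about $0.82$ and $0.96$. For the shifted exponential distribution $\operatorname{eff}(F,0)=1$, while the $MLE$ converges at rate $n$. Hence there is no positive lower bound relative to the $MLE$.

## 3 Efficiency of the estimators

### 3.1 Location models and the best origin

We first recall some properties of the Airy function (Abramowitz and Stegun, 1964, Section 10.4 and Tables 10.11, 10.13). It is entire of order $3/2$, solves $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, and decays with its derivative faster than exponentially at $+\infty$. Its zeros $a_j$ are real and smaller than $-a$, where $-a=-1.018792\ldots$ is the largest zero of $\mathrm{Ai}'$.

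On $[-a,\infty)$ put $R=-\mathrm{Ai}'/\mathrm{Ai}$. The differential equation and Hadamard's factorization give
$$R'(x)=R(x)^2-x=\sum_j(x-a_j)^{-2}.\tag{6}$$
So $R$ is increasing and concave, $R(-a)=0$, and $R'$ is log-convex. We shall use the values
$$\rho:=R(0)=3^{1/3}\,\frac{\Gamma(2/3)}{\Gamma(1/3)}=0.72901\ldots,\qquad R(1)=1.17632\ldots .$$

**Definition 4.** For $p\in[0,1]$, let $m=m_p$ be the unique root in $[-a,a]$ of $\sqrt q\,R(m)=\sqrt p\,R(-m)$. Define the distribution function $G_p$ and the number $v_p$ by
$$G_p(x)=p\,\frac{\mathrm{Ai}(-x)^2}{\mathrm{Ai}(-m)^2}\quad(x\le m),\qquad\bar G_p(x)=q\,\frac{\mathrm{Ai}(x)^2}{\mathrm{Ai}(m)^2}\quad(x\ge m),$$
$$3v_p=m^2+2qR(m)+2pR(-m).$$

**Theorem 5.** *For every $p\in[0,1]$ and every continuous $F$ with finite variance,*
$$\operatorname{eff}(F,p)\ge e(p):=\frac{16\,v_p^3}{1+4pq}.$$
*Equality holds if and only if $F$ is $G_p$ up to location and scale. In particular,*
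$$e(0)=\frac{16a^6}{27}=0.6626\ldots,\qquad e(1/2)=\frac{64}{9}\left(\frac{\Gamma(2/3)}{\Gamma(1/3)}\right)^3=0.9183\ldots .$$

**Proof.** The density $\gamma$ of $G_p$ is $2R(x)\bar G_p(x)$ for $x>m$ and $2R(-x)G_p(x)$ for $x<m$. Put
$$\kappa(x)=p\,\frac{\mathrm{Ai}'(-x)^2}{\mathrm{Ai}(-m)^2}\quad(x\le m),\qquad\kappa(x)=q\,\frac{\mathrm{Ai}'(x)^2}{\mathrm{Ai}(m)^2}\quad(x\ge m).$$
The choice of $m$ makes $\kappa$ continuous. It vanishes at $\pm\infty$ and satisfies
$$\kappa'(x)=-x\gamma(x),\qquad w_p(G_p(x))\,\gamma(x)^2=4\kappa(x).\tag{7}$$
Hence $G_p$ has mean zero and variance $\int\kappa$, and $B_p(G_p)=4\int\kappa$.

An antiderivative of $\mathrm{Ai}'^{\,2}$ is $(2\,\mathrm{Ai}\,\mathrm{Ai}'+x\,\mathrm{Ai}'^{\,2}-x^2\mathrm{Ai}^2)/3$. Therefore
$$3\int\kappa=q\big[2R(m)-mR(m)^2+m^2\big]+p\big[2R(-m)+mR(-m)^2+m^2\big]=3v_p .$$
This shows that $\operatorname{eff}(G_p,p)=e(p)$.

Now let $F$ be arbitrary with $B_p(F)<\infty$. Let $Q_*$ be the quantile function of $G_p$, and put $K(u)=\kappa(Q_*(u))=\int_u^1Q_*$. By (7), $\int_0^1\sqrt{w_pK}\,du=2v_p$. The Cauchy–Schwarz inequality gives
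$$4v_p^2\le B_p(F)\int_0^1KQ'\,du .$$
Since $K\ge0$ and $\int_0^1Q_*=0$,
$$\int_0^1KQ'\,du\le\int_0^1K\,dQ=\int_0^1Q_*Q\,du\le\sigma\sqrt{v_p}.$$
The boundary terms in the integration by parts vanish because $Q$ and $Q_*$ are monotone and square integrable. Thus $\sigma B_p(F)\ge4v_p^{3/2}$, which is the stated bound.

Equality in the last step forces $Q$ to be an increasing affine function of $Q_*$. Conversely, the efficiency is invariant under such maps. Finally, $m_0=-a$ gives $v_0=a^2/3$, and $m_{1/2}=0$ gives $v_{1/2}=2\rho/3$. ∎

The next theorem shows that the guarantee improves as the origin approaches the median. It cannot be improved further, even if the origin is chosen with knowledge of $F$.

**Theorem 6.** *(i) We have $e(p)=e(1-p)$, and $e$ is strictly increasing on $[0,1/2]$.*

*(ii) For every $p$, $\operatorname{eff}(G_{1/2},p)\le e(1/2)$. Consequently*
$$\inf_F\sup_p\operatorname{eff}(F,p)=\sup_p\inf_F\operatorname{eff}(F,p)=e(1/2).$$

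**Proof.** (i) The symmetry follows from $m_{1-p}=-m_p$. By (6), the function $y^2+2qR(y)+2pR(-y)$ has the increasing derivative $2qR(y)^2-2pR(-y)^2$. Its minimum over $[-a,a]$ is therefore attained at $m$ and equals $3v_p$. It follows that $v_p$ is continuous in $p$, that $3v_p\le2\rho$, and that $3\,dv_p/dp=2[R(-m)-R(m)]$ for $0<p<1$.

Let $0<p<1/2$, $z=2\sqrt{pq}$ and $S=R(m)+R(-m)$. The equation for $m$ gives $R(-m)-R(m)=S(q-p)/(1+z)$. Hence
$$\frac{d}{dp}\log e(p)\ge(q-p)\left[\frac{3S}{\rho(1+z)}-\frac4{1+z^2}\right].$$
By concavity, $S\ge R(a)+R(-a)>R(1)>1.176$. Also $(1+z^2)/(1+z)\ge2\sqrt2-2>0.828$. Since $1.176\times0.828>0.973>4\rho/3$, the bracket is positive.

(ii) For $x\ge0$ put $\lambda(x)=\mathrm{Ai}(x)^2/\mathrm{Ai}(0)^2$, so that $\lambda'=-2R\lambda$. We claim that
$$2R(x)\ge\rho\,(3-\lambda(x)).\tag{8}$$
The two sides agree at $0$, so it suffices to show $R'\ge\rho R\lambda$. By (6), $R'(0)=\rho^2$ and $R''(0)=2\rho^3-1>-\rho^3$. Log-convexity then gives $R'(x)\ge\rho^2e^{-\rho x}$. On the other hand, $\rho\le R(x)\le\rho+\rho^2x\le\rho e^{\rho x}$, and so $\lambda(x)\le e^{-2\rho x}$. Thus $\rho R\lambda\le\rho^2e^{-\rho x}$, which proves (8).

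By (8), the density of $G_{1/2}$ at its $u$-quantile is at least $\rho u(3-2u)$ for $u\le1/2$. By symmetry we may assume $p\le1/2$. With $d=1-2p$,
$$B_{1/2}(G_{1/2})-B_p(G_{1/2})\ge\rho\int_p^{1/2}\frac{(3-2u)(1-2u)}{1-u}\,du=\rho\int_0^d\Big(y+\frac y{1+y}\Big)dy\ge\rho\Big(\frac32-\log2\Big)d^2 .$$
Since $B_{1/2}(G_{1/2})=8\rho/3$ and $3/2-\log2>0.8$, the ratio $B_p/B_{1/2}$ is at most $1-0.3d^2$. Its square is at most $1-d^2/2=A_p/A_{1/2}$. This proves the inequality, and Theorem 5 gives the minimax identity. ∎

**Corollary 7.** *In every continuous location model with finite variance, and for every $t>0$,*
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\hat\theta-\theta_0|>t\sigma\big)\le2\Phi(-t\sqrt{e_*}).$$
*Here $e_*=e(0)$ for any fixed origin, and $e_*=e(1/2)$ when the origin is the sample median. Neither constant can be increased.*

**Proof.** The sample median satisfies $F(c_n-\theta_0)\to1/2$ in probability, so Theorems 2, 5 and 6 give both bounds. Since $R$ grows at most linearly, Theorem 2(ii) applies to $G_{1/2}$, and to $G_0$ with the origin to the left of its support. Equality holds in these two cases. ∎

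**Remark 8.** The function $J_0(u)=-1-\log(1-u)$ generates the test of Savage (1956), which is the log-rank test for uncensored data. The formula of Chernoff and Savage (1958) for its Pitman efficiency relative to the $t$-test, under shifts, is $\operatorname{eff}(F,0)$. So $16a^6/27$ is the analogue of the Hodges–Lehmann constant for this test. We have not found this value in the literature. In terms of the hazard rate $r=f/\bar F$, the sharp inequality reads
$$\sigma\,E\,r(Z)\ge\frac{4a^3}{3\sqrt3}=0.8140\ldots .$$

### 3.2 Scale models

Now let $X_i=\theta_0Z_i$ with $\theta_0>0$, and keep the origin at $0$. Put $p=F(0)$, $\mu=E|Z|$ and $\nu^2=\operatorname{Var}|Z|$. The moment estimator $\overline{|X|}/\mu$ has asymptotic variance $\theta_0^2\nu^2/\mu^2$.

Differentiating (1) in the interior of the interval where it is finite gives
$$g'(\theta)=\mu-\frac1n\sum_iM(X_i/\theta),\qquad M(z)=\int_p^{F(z)}Q(u)w_p(u)\,du .$$
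On each half-line $M$ is nondecreasing in $|z|$, so $g$ is convex. At $\theta_0=1$ the quantities (2) take the form
$$A=\operatorname{Var}M(Z),\qquad B=\int_0^1\frac{Q^2w_p}{Q'}\,du ,$$
and we use these as definitions when there is no density.

**Theorem 9.** *For every continuous $F$ with finite variance, $A$ is finite and*
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\hat\theta/\theta_0-1|>t\big)\le2\Phi(-tB/\sqrt A),\qquad t>0.\tag{9}$$
*The efficiency relative to the moment estimator satisfies*
$$\frac{\nu^2B^2}{\mu^2A}>\frac14,$$
*and the constant $1/4$ cannot be increased.*

**Proof.** We first show that
$$EM(Z)=\mu,\qquad E\big(M(Z)-|Z|\big)^2=EZ^2,\tag{10}$$
$$B\ge\frac4{3\sqrt3}\,\frac{\mu^2}{\nu},\qquad B\ge\mu+\frac{\mu^3}{EZ^2}.\tag{11}$$
Suppose to begin with that $Z>0$.

The identities (10) are a case of the hazard isometry of Efron and Johnstone (1990). Write $Z=z(T)$ with $T$ standard exponential and $z$ increasing, so that $M=\int_0^Tz(t)\,dt$. Tonelli's theorem gives $EM=EZ$ and $EM^2=2E(ZM)$. For bounded $z$ the latter implies $EM^2\le4EZ^2$, and monotone convergence extends this bound to all $z$. Expanding the square proves (10).

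For (11) we may assume $B<\infty$. Since $Q$ is increasing, $\int_0^1Q(u)\sqrt u\,du\ge2\mu/3$. By the Cauchy–Schwarz inequality,
$$\frac49\mu^2\le B\int_0^1u(1-u)\,dQ(u)=B\int_0^1(2u-1)Q(u)\,du\le\frac{B\nu}{\sqrt3}.$$
This is the first bound in (11).

For the second, let $Z^*$ have the size-biased law $z\,dF(z)/\mu$, and let $V$ be an independent uniform variable. Then $VZ^*$ has density $\bar F/\mu$. For any measurable $\varphi$,
$$\big(\mu\,E|\varphi(Z^*)|\big)^2\le B\int_0^1\varphi(Q)^2(1-u)Q'\,du\le B\int_0^\infty\varphi^2\bar F\,dz=B\mu\,E\varphi(VZ^*)^2 .$$
Put $D=\operatorname{Var}\log(VZ^*)=1+\operatorname{Var}\log Z^*$. For independent copies $Z_1^*,Z_2^*$,
$$D\le E\cosh(\log Z_1^*-\log Z_2^*)=EZ^*\cdot E(1/Z^*)=EZ^2/\mu^2 .$$
Choose $\varphi(z)=1+[\log z-E\log(VZ^*)]/D$. Then $E\varphi(Z^*)=E\varphi(VZ^*)^2=1+1/D$. Hence $B\ge\mu(1+1/D)$, and the second bound follows.

For general $Z$, condition on its sign. The numbers $\mu$, $EZ^2$, $B$ and the left sides of (10) are the weighted averages of the corresponding numbers for the two conditional laws of $|Z|$. Also $\nu$ is at least the weighted average of the conditional standard deviations. Since $x^2/y$ and $x^3/y$ are convex for $x,y>0$, (10) and (11) remain true.

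Now normalize $\mu=1$. By (10) and the triangle inequality, $\sqrt A\le\nu+\sqrt{1+\nu^2}$. It therefore suffices to prove
$$2\nu B>\nu+\sqrt{1+\nu^2}.$$
If $\nu\le2/5$, the right side is below $1.48$, and the first bound in (11) makes the left side larger than $1.53$. If $\nu>2/5$, put $y=1+\nu^2>1.16$. By the second bound it suffices that $(y-1)(y+2)^2>y^3$. This is equivalent to $3y^2>4$, which holds.

For (9), take $\theta_0=1$ and $\delta=t/\sqrt n$. By convexity, $\hat\theta>1+\delta$ implies $g'(1+\delta)\le0$, that is,
$$n^{-1/2}\sum_i[M(Z_i)-\mu]\ge\frac tn\sum_i\frac{M(Z_i)-M(Z_i/(1+\delta))}{\delta}.$$
The quotients are nonnegative, and by (3) they converge a.s. to $(Q^2w_p/Q')(U_i)$. Truncate them at $N$ as in Theorem 2, apply the central limit theorem on the left, and let $N\to\infty$. The event $\hat\theta<1-\delta$ is treated in the same way. Sharpness is shown in the next example. ∎

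**Example 10.** Let $Z=T^j$ with $j$ a positive integer, so that $Z$ is Weibull with shape $1/j$. Then $M=T^{j+1}/(j+1)$ and
$$\hat\theta=\Big(\overline{X^{(j+1)/j}}\big/(j+1)!\Big)^{j/(j+1)} .$$
By the delta method, $\sqrt n(\hat\theta/\theta_0-1)$ is asymptotically normal with variance $A/B^2$, and the efficiency is
$$\frac{(j+1)^2}{j^2}\cdot\frac{\binom{2j}{j}-1}{\binom{2j+2}{j+1}-1}.$$
For $j=1$ this is the value $4/5$ of Mehrali and Asadi (2016). As $j\to\infty$ it tends to $1/4$.

**Remark 11.** Shape parameters admit no such bound. For the Pareto model $\bar F(x)=x^{-\alpha}$, $x\ge1$, we have $B=2/(\alpha-1)^3$ and $A=\operatorname{Var}(X\log X-X)$. As $\alpha\downarrow2$, $A$ has order $(\alpha-2)^{-3}$ while $\operatorname{Var}X$ has order $(\alpha-2)^{-1}$. So the efficiency relative to the moment estimator tends to zero.

### 3.3 Comparison with maximum likelihood

We finally ask whether a suitable origin can remove the loss relative to the $MLE$. Let $\Theta\subset\mathbb R^k$ be open, and assume the following.

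- The densities $f(x;\theta)$ are positive on a common open interval $\mathcal X$ and vanish elsewhere.
- The function $f$ and its $\theta$-derivatives of order at most two are continuous on $\mathcal X\times\Theta$. Locally in $\theta$ they are dominated by an integrable function of $x$.
- The matrices $A$, $B$ and the Fisher information $I$ are finite, and $I$ is nonsingular. Then $B$ is nonsingular too.

Efficiency at one point means that the estimating functions span the scores. Nagai and Yano (2026) use a criterion of this kind for score matching. For the $MCKLE$ this property cannot persist in all directions when $k\ge2$.

**Theorem 12.** *Let $k\ge2$ and fix any origin. The set $\mathcal E=\{\theta:B^{-1}AB^{-1}=I^{-1}\}$ is contained, near each of its points, in a $C^1$ hypersurface. In particular it has Lebesgue measure zero.*

**Proof.** An origin outside $\mathcal X$ gives the same $s$ as the nearest endpoint. After translation and reflection, we may thus assume that the origin is $0$ and is an interior point or the left endpoint of $\mathcal X$.

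Subscripts denote $\theta$-derivatives and primes denote $x$-derivatives. Put $\ell=\log f$. Put $W=\log\bar F$ for $x>0$ and $W=\log F$ for $x<0$. Then $s_i'=-e^{-W}F_i$.

We have $F_j^2\le I_{jj}\min(F,\bar F)$, and $\int dF/\min(F,\bar F)$ diverges at both ends of $\mathcal X$. So for $\varphi\in L^2(F)$, the product $\varphi\sum_j|F_j|$ tends to zero along some sequence at each end. Integration by parts then gives $E(s_i\ell_j)=B_{ij}$, and hence
$$B^{-1}AB^{-1}-I^{-1}=\operatorname{Cov}\big(B^{-1}\nabla s-I^{-1}\nabla\ell\big).$$
On $\mathcal E$, therefore, $\nabla\ell-IB^{-1}\nabla s$ is constant in $x$.

Fix $\theta_0\in\mathcal E$. Choose linear coordinates in which, at $\theta_0$, $B$ is the identity and $I=\operatorname{diag}(\lambda_i)$. Then $\ell_i=\ell_i(0)+\lambda_is_i$, so
$$F_i'=f\ell_i,\qquad\ell_i'=-\lambda_ie^{-W}F_i.\tag{12}$$
The coefficients are integrable near $0$, and uniqueness gives $(F_i(0),\ell_i(0))\ne(0,0)$.

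The $\lambda_i$ are distinct. Indeed, if $\lambda_i=\lambda_j$, then $F_i\ell_j-F_j\ell_i$ is constant, and the boundary argument above shows that it is zero. Then $\ell_i$ and $\ell_j$ are proportional, which is impossible for $i\ne j$.

Let $\mathcal S$ be the span of the linearly independent functions $1,s_1,\ldots,s_k$ at $\theta_0$. By interpolation at $k+1$ suitable points of $\mathcal X$, there are $C^1$ coefficients $c_{ij}(\theta)$ such that
$$\Delta^{(i)}(x;\theta)=\ell_i(x;\theta)-c_{i0}(\theta)-\sum_{j=1}^kc_{ij}(\theta)s_j(x;\theta)$$
vanishes for all $x$ whenever $\theta\in\mathcal E$ is near $\theta_0$. If $\nabla_\theta\Delta^{(i)}(x;\theta_0)\ne0$ for some $i$ and $x$, the implicit function theorem finishes the proof. Suppose instead that all these gradients vanish, and work at $\theta_0$.

Let $i\ne j$. Both $\ell_{ij}-\lambda_is_{ij}$ and $\ell_{ij}-\lambda_js_{ij}$ lie in $\mathcal S$, so $\ell_{ij}$ and $s_{ij}$ do as well. Hence some operator $L=\partial_i\partial_j-\sum_mb_m\partial_m$ makes $Ls$ constant in $x$, and $L\ell\in\mathcal S$. Differentiating in $x$ gives $LW=0$ and $Lr=0$ for $x\ne0$, where $r=|W'|$. Since $\ell=\log r+W$,
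$$P:=(\ell_i-W_i)(\ell_j-W_j)=\frac{r_ir_j}{r^2}=-L\ell\in\mathcal S.\tag{13}$$

We claim that $F_i(0)=F_j(0)=0$. This is clear if $0$ is the left endpoint. Otherwise put $p=F(0;\theta)$. Letting $x\to0$ from both sides in $LW=0$ gives
$$Lp=\frac{p_ip_j}{p}=-\frac{p_ip_j}{1-p}.$$
So $p_ip_j=0$, say $p_j=0$, and then $\ell_j(0)\ne0$. The jump of $P$ at $0$ equals $\ell_j(0)p_i/[p(1-p)]$. Members of $\mathcal S$ are continuous, so $p_i=0$ too.

The pair was arbitrary, so $F_m(0)=0$ and $\ell_m(0)\ne0$ for every $m$. Put $h(x)=[F(x)-F(0)]/\bar F(0)$. As $x\downarrow0$,
$$W_m=-\ell_m(0)h+o(h),\qquad s_m=\int_0^xW_m=o(h).$$
Thus every member of $\mathcal S$ is a constant plus $o(h)$. But $P=\ell_i(0)\ell_j(0)\,[1+2h+o(h)]$, which contradicts (13). ∎

**Example 13.** The condition $k\ge2$ is needed. For positive $f\in C[0,1]$, let $E_f$ denote expectation under the density proportional to $f$. Let $H_f\varphi$ be the function
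$$x\mapsto\int_0^xE_f\big[\varphi(X)-E_f\varphi(X)\mid X>y\big]\,dy,$$
centred to have $E_f$-mean zero. The operator $H_f$ is compact on $C[0,1]$ and depends smoothly on $f$. It extends to a nonzero, nonnegative, compact self-adjoint operator on $L^2(f)$ with range in $C[0,1]$.

Its largest eigenvalue is simple, because a corresponding eigenfunction solves a system of the form (12) with $F_i(0)=0$. By the implicit function theorem, a normalized eigenfunction $\varphi[f]$ depends smoothly on $f$ near any given density. The equation $\partial_\theta f=\varphi[f]\,f$ therefore has a smooth local solution in $C[0,1]$, and it preserves total mass.

In the resulting model the centred estimating function is $H_f\varphi[f]$, a positive multiple of the score. So every positive continuous density on $[0,1]$ belongs to a one-parameter model in which $A/B^2=1/I$ at every parameter value.
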